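# Fast, smooth and adaptive regression under non-smooth norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel regression over $r$-nets adapts to the Assouad dimension $d$ of the data and evaluates in time $O(\log n)$, but it is only as smooth as the metric. We ask whether smoothness can also depend on $d$ alone, in spaces such as $\ell_1$ where no smooth kernel of bounded support exists. We show that it can, in every normed space. Our regressor attains the rate $n^{-2/(2+d)}$, evaluates in time $O(\log n)$, and is $C^\infty$ on the whole ambient space. For real outputs and bandwidth $h$, its $k$th derivative is of order $(d/h)^{k-1}$, which is optimal in both $d$ and $h$ for every $k$. The same construction proves Whitney's $C^{1,\alpha}$ extension theorem for doubling subsets of arbitrary normed spaces, with a constant of the optimal order $d^\alpha$.

## 1 Introduction

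Kpotufe [1] gave a regressor for metric spaces whose risk and evaluation time depend only on intrinsic dimension. It is also smooth, which matters when predictions drive a controller. The smoothness, however, is in the distances to the net centers. Under the $\ell_1$ or $\ell_\infty$ norm, these distances are not differentiable in the input.

Changing the kernel does not help. The spaces $\ell_1$ and $C[0,1]$ carry no nonzero Fréchet differentiable function of bounded support [2], and $c_0$ carries none with a Lipschitz derivative [3]. In finite dimension this becomes a dependence on the number of features. Even for data on a line in $\ell_1^D$, kernels of bounded support force second derivatives that grow linearly with $D$ (section 6). So is smoothness governed by the ambient space, or by the data? We show that it is governed by the data, and we determine how.

Earlier guarantees either stop at Lipschitz continuity or restrict the ambient space. Regressors based on Lipschitz extension [4, 5] work in general metrics but need not be differentiable. Fefferman and Klartag [6] interpolate smoothly in $\mathbb R^D$ with logarithmic query time, with constants depending on $D$. Whitney's $C^{1,1}$ theorem is dimension-free in Hilbert space [7, 8], but such a theorem can hold for all subsets of a Banach space only if the space has smooth bump functions [8]. For doubling subsets, Lee and Naor [9] extend Lipschitz maps with a loss of $O(d)$.

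The closest work is that of Bruè, Di Marino and Stra [10]. They give a linear $C^1$ Whitney extension from doubling subsets, assuming a $C^1$ norm, with estimates exponential in $d$. Our Whitney extension is nonlinear and concerns the classes $C^{1,\alpha}$. It needs no assumption on the norm, and its dependence on $d$ is sharp.

Several ingredients are classical. We extend by a minimum of cones or paraboloids, as in [11, 8], and we descend through nested nets, as in [12, 13, 1]. Our soft maximum combines the implicit definition behind Kuiper's smooth norm on $c_0$ (see [14]) with the logarithmic cost of exponential smoothing [15]. The new step is to make the *search itself* smooth. We replace distances by a few linear tests per node, and show that only a few nodes pass their tests at any point of the ambient space, however far from the data.

Section 2 states the results, and sections 3 to 6 prove them.

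## 2 Detailed overview of results

The sample $(\mathbf X,\mathbf Y)=\{(X_i,Y_i)\}_1^n$ is i.i.d. Inputs have law $\mu$ on a subset $\mathcal X$ of a real normed space $E$ of any dimension. Outputs lie in a subset $\mathcal Y$ of a Euclidean space. The diameters of these sets are at most $\Delta_{\mathcal X}$ and $\Delta_{\mathcal Y}$.

**Assouad dimension:** Every ball of $\mathcal X$ is covered by $2^d$ balls of half the radius, where $d\ge1$.

**Regression function and risk:** The function $f(x)=\mathbb E[Y|X=x]$ is $\lambda$-Lipschitz, and $\|f_n-f\|^2$ denotes the squared $L_2(\mu)$ error. Of the four parameters, the algorithm knows only $\Delta_{\mathcal X}$.

**Smoothness:** $\nabla^kF$ is the $k$th Fréchet derivative of $F$, measured in the multilinear operator norm induced by $E$. Constants $C$ are absolute, and constants $C_k$ depend only on $k$.

**Cost:** Evaluating a linear functional has unit cost, as a distance does in [1]. We charge $O(p)$ for a soft maximum of $p$ numbers. This is the root of a monotone scalar equation with $p$ terms; in finite precision, each bit costs one bisection step. Training uses norming functionals of differences of sample points, such as sign vectors in $\ell_1$. We do not optimize training time.

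### 2.1 Algorithm overview

Let $H=\{\Delta_{\mathcal X}2^{-i}:0\le i\le\lceil\log_2 n\rceil\}$ and fix $h\in H$. Let $\mathbf Q$ be an $h$-net of $\mathbf X$: its points are at least $h$ apart, and every $X_i$ is within $h$ of one of them. Assign each $X_i$ to a nearest center. Let $n_q$ and $\bar Y_q$ be the size and average output of the cell of $q$.

**Values at the centers:** Let $\hat Y=(\hat Y_q)_{q\in\mathbf Q}$ minimize the strictly convex criterion
$$L(z)+h^2\operatorname{Lip}(z)^2,\qquad L(z)=\frac1n\sum_{q\in\mathbf Q}n_q\|z_q-\bar Y_q\|^2,$$
and set $\hat\lambda=\operatorname{Lip}(\hat Y)$. Projection onto the convex hull of the $\bar Y_q$ increases neither term, so the $\hat Y_q$ lie in that hull. In particular $\hat\lambda h\le\Delta_{\mathcal Y}$.

**Regressors:** The regressor $f_{n,h}$ is the smooth interpolant of $\hat Y$ built in section 4. It is constant if $\hat\lambda=0$.

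**Bandwidth selection:** As in [1], $h_o$ minimizes the empirical risk of $f_{n,h}$ over $h\in H$ on a second sample of size $n$.

### 2.2 Smoothness, computational and prediction performance

**Theorem 1.** *Let $\varepsilon_h^2=\lambda^2h^2+\Delta_{\mathcal Y}^2(4\Delta_{\mathcal X}/h)^d/n$. For every $h\in H$, the function $f_{n,h}$ is $C^\infty$ on $E$, and the following hold.*

*(a) $\mathbb E\|f_{n,h}-f\|^2\le C\varepsilon_h^2$ and $\mathbb E\hat\lambda^2\le2\varepsilon_h^2/h^2$. Moreover,*
$$\mathbb E\|f_{n,h_o}-f\|^2\le C\min_{h\in H}\varepsilon_h^2+C\Delta_{\mathcal Y}^2\frac{\ln(2|H|)}n.$$

*(b) For real outputs and every $k\ge1$,*
$$\sup_E\|\nabla^kf_{n,h}\|\le C_k\hat\lambda\,(d/h)^{k-1}.$$
*For outputs of any dimension, the bound holds with one more factor of $d$.*

*(c) At every point of $E$, $f_{n,h}$ can be evaluated in time $2^{O(d)}\log n$.*

Let $h_*\asymp n^{-1/(2+d)}$ equalize the two terms of $\varepsilon_h^2$. For large $n$, some $h\in H$ lies in $[h_*,2h_*)$. At this bandwidth $\mathbb E\hat\lambda^2\le4\lambda^2$, and the risk is at most
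$$C(\lambda\Delta_{\mathcal X})^{2d/(2+d)}(\Delta_{\mathcal Y}^2/n)^{2/(2+d)}.$$
The selected regressor satisfies (b) with its own observable values $h_o$ and $\hat\lambda$.

For real outputs, no method with this accuracy is smoother.

**Theorem 2.** *Let $d\ge3$, $k\ge1$ and $\lambda,h>0$. There are a set $\mathcal X\subset\ell_1^{\lfloor d/3\rfloor}$ of diameter $4kh$ and Assouad dimension at most $d$, a law $\mu$, and a $\lambda$-Lipschitz $f:\mathcal X\to[0,4\lambda h]$ with the following property. Every $C^k$ regressor with $\mathbb E\|f_n-f\|^2\le\lambda^2h^2$ satisfies*
$$\mathbb E\sup\|\nabla^kf_n\|\ge\frac\lambda2\Big(\frac d{12h}\Big)^{k-1}.$$

For vector outputs we do not determine the best power of $d$. At $k=1$ our bound equals that of [9].

The interpolant can also match prescribed gradients, which gives an extension theorem.

**Theorem 3.** *Let $0<\alpha\le1$, and let $\mathcal X\subset E$, bounded or not, have Assouad dimension at most $d$. Suppose $g:\mathcal X\to\mathbb R$ and $G:\mathcal X\to E^*$ satisfy, for all $p,q\in\mathcal X$,*
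$$|g(q)-g(p)-G(p)(q-p)|\le\|p-q\|^{1+\alpha},\qquad\|G(p)-G(q)\|\le\|p-q\|^\alpha.\tag{1}$$
*Then some $F:E\to\mathbb R$ has $F=g$ and $\nabla F=G$ on $\mathcal X$, and*
$$\|\nabla F(y)-\nabla F(y')\|\le C_\alpha d^\alpha\|y-y'\|^\alpha\qquad\text{for all }y,y'\in E.$$
*The order $d^\alpha$ cannot be improved.*

Finally, finite Assouad dimension is exactly the intrinsic condition that smoothness requires.

**Theorem 4.** *A bounded metric space has finite Assouad dimension if and only if there is a constant $A$ with the following property. For every copy $\mathcal X$ of it with bi-Lipschitz distortion at most $20$ in a normed space $E$, every $1$-Lipschitz $f:\mathcal X\to\mathbb R$ and every $h>0$, some $F:E\to\mathbb R$ satisfies*
$$\sup_{\mathcal X}|F-f|\le h,\qquad\sup_E\|\nabla F\|\le A,\qquad\operatorname{Lip}(\nabla F)\le A/h.$$

**General metrics:** Theorem 1 also covers the setting of [1], where only a metric $\rho$ is given. Apply the interpolant to $(\rho(x,q))_{q\in\mathbf Q}\in\ell_\infty(\mathbf Q)$. This map is $1$-Lipschitz, and isometric on $\mathbf Q$, which is all the proof needs. Each linear test is then a single distance. Part (b) bounds the response to arbitrary errors in the measured distances.

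## 3 Risk analysis

We use two properties of the interpolant, both proved in section 4.5. Its values are within $\Delta_{\mathcal Y}$ of the convex hull of $\mathcal Y$, and
$$\|f_{n,h}(y)-\hat Y_q\|\le C\hat\lambda\,(h+\|y-q\|)\qquad(y\in E,\ q\in\mathbf Q).\tag{2}$$

*Proof of Theorem 1(a).* Fix a partition of $\mathcal X$ into at most $(4\Delta_{\mathcal X}/h)^d$ sets of diameter at most $h/2$. Each set contains at most one center, so the same number bounds $|\mathbf Q|$. Given $\mathbf X$, the expectation of $\|\bar Y_q-f(q)\|^2$ is at most $\lambda^2h^2+\Delta_{\mathcal Y}^2/n_q$. Hence $\mathbb EL(f)\le\varepsilon_h^2$, and by minimality
$$\mathbb E\big[L(\hat Y)+h^2\hat\lambda^2\big]\le\mathbb EL(f)+h^2\lambda^2\le2\varepsilon_h^2.$$

Call a set $B$ of the partition *good* if its empirical mass is at least $\mu(B)/2$. If $x,X_i\in B$ and $X_i$ is assigned to $q$, then (2) gives
$$\|f_{n,h}(x)-f(x)\|\le\|\hat Y_q-f(q)\|+C(\lambda+\hat\lambda)h.$$
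Square this, average over the $X_i\in B$, and integrate over $x\in B$. The good sets together contribute at most
$$\frac4n\sum_qn_q\|\hat Y_q-f(q)\|^2+C(\lambda^2+\hat\lambda^2)h^2\le8L(\hat Y)+8L(f)+C(\lambda^2+\hat\lambda^2)h^2,$$
whose expectation is at most $C\varepsilon_h^2$. By Chebyshev's inequality, $B$ fails to be good with probability at most $4/(n\mu(B))$. The error never exceeds $2\Delta_{\mathcal Y}$, so the remaining sets contribute at most $16\varepsilon_h^2$ in expectation.

The selection step is standard (compare [16, Chapter 7]). Condition on the first sample and put $Z_h=\|f_{n,h}(X)-Y\|^2-\|f(X)-Y\|^2$. Then
$$\mathbb EZ_h=\|f_{n,h}-f\|^2,\qquad|Z_h|\le6\Delta_{\mathcal Y}^2,\qquad\mathbb EZ_h^2\le9\Delta_{\mathcal Y}^2\,\mathbb EZ_h.$$
By Bernstein's inequality, with probability at least $1-2|H|e^{-t}$, the empirical mean of every $Z_h$ is within $\frac12\mathbb EZ_h+C\Delta_{\mathcal Y}^2t/n$ of $\mathbb EZ_h$. On that event the selected risk is at most $3\min_h\mathbb EZ_h+C\Delta_{\mathcal Y}^2t/n$. Integrate over $t$ and over the first sample. ∎

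## 4 Fast and smooth evaluation

In this section $\mathbf Q\subset\mathcal X$ is finite, has diameter at most $\Delta$, and has points at least $h\le\Delta$ apart. We treat two cases together:

- $\alpha=0$, the function $g:\mathbf Q\to\mathbb R$ is $1$-Lipschitz, and $G\equiv0$;
- $0<\alpha\le1$ and $(g,G)$ satisfies (1) on $\mathbf Q$.

Write $P_q(y)=g(q)+G(q)(y-q)$. Here and in section 5, constants may depend on $\alpha$.

### 4.1 The hierarchy of nets

Let $r_j=\Delta2^{-j}$, and let $J$ be least with $256r_J\le h$. Let $\mathbf Q_0$ be a single point of $\mathbf Q$. For $1\le j\le J$, extend $\mathbf Q_{j-1}$ to a maximal subset $\mathbf Q_j\subset\mathbf Q$ with distances at least $r_j$.

A *node* $v=(q,j)$ has center $q\in\mathbf Q_j$ and level $j$, and we write $P_v=P_q$. Its parent is $v'=(q',j-1)$, where $q'$ is a nearest point to $q$ in $\mathbf Q_{j-1}$. Thus $\|q-q'\|\le2r_j$, and the ancestor at level $i$ has its center within $2(r_i-r_j)$ of $q$.

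The *range set* of $v$ is $\{p\in\mathbf Q_j:\|p-q\|\le52r_j\}$. It contains $q'$. Let $N$ be the largest size of a range set. Covering a range set by balls of radius $r_j/4$ shows that $N\le2^{8d}$, so
$$R\doteq1+\ln(4N)\le8d.$$

### 4.2 Soft maxima

Fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\varphi(s)=e^s\chi(s+R)$. For $u\in\mathbb R^p$ and *widths* $w_i>0$, let $M(u)$ be the solution $t$ of
$$\sum_i\varphi\big(R(u_i-t)/w_i\big)=1.$$
We write $M_w$ when all widths equal $w$, and we give $\mathbb R^p$ the sup norm.

**Lemma 1** (Soft maximum).

*(i) $M$ is well defined, and $\max_iu_i\le M(u)\le\max_i(u_i+w_i)$. With one argument, $M(u)=u$.*

*(ii) Any arguments with $u_i+w_i\le\max_lu_l$ can be deleted without changing $M(u)$.*

*(iii) $M$ is $C^\infty$ and commutes with adding a constant to all arguments. Its partial derivatives are nonnegative and sum to $1$.*

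*(iv) If $p\le4N$ and all widths lie in $[w,16w]$, then $\|\nabla^kM\|\le C_k(d/w)^{k-1}$.*

*Proof.* We have $\varphi(0)=1$ and $\varphi'\ge\varphi\ge0$, and the $i$th term vanishes for $t\ge u_i+w_i$. These facts and the implicit function theorem give (i)–(iii).

For (iv), rescale $u$ and $t$ by $R/w$. The equation becomes
$$\Theta(u,t)=\sum_i\varphi(\beta_i(u_i-t))=1,\qquad\beta_i\in[1/16,1].$$
At a solution, $-\partial_t\Theta\ge1/16$. Leibniz's rule gives
$$|\varphi^{(k)}|\le\varphi+C_ke^{1-R}=\varphi+C_k/(4N),$$
so $\|\nabla^k\Theta\|\le2^k(1+C_k)$ at a solution. Differentiating $\Theta(u,M(u))=1$ $k$ times expresses $\partial_t\Theta\cdot\nabla^kM$ through derivatives of $\Theta$ and lower derivatives of $M$. Induction bounds $\nabla^kM$ by a constant depending only on $k$. Undo the scaling and use $R\le8d$. ∎

We will use the chain rule in the following form. Suppose that, at the relevant points and for all $1\le l\le k$,
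$$\|\nabla^l\Phi\|\le a_l(d/w)^{l-1},\qquad\|\nabla^lU\|\le b_l(w/r)(d/r)^{l-1}.$$
Then
$$\|\nabla^k(\Phi\circ U)\|\le(a_1b_k+c_k)\,(w/r)(d/r)^{k-1},\tag{3}$$
where $c_1=0$ and $c_k$ depends only on $a_2,\dots,a_k,b_1,\dots,b_{k-1}$. Indeed, in Faà di Bruno's formula a partition with $l$ blocks contributes a multiple of $(d/w)^{l-1}(w/r)^l(d/r)^{k-l}=(w/r)(d/r)^{k-1}$.

### 4.3 Data structure

For each unordered pair of distinct centers, fix a functional $\ell_{pq}$ of norm one with $|\ell_{pq}(p-q)|=\|p-q\|$. The set $\Lambda_v$ of *tests* at $v=(q,j)$ consists of $0$ and the functionals
$$\pm\ell_{pq},\qquad\pm\frac{G(p)-G(q)}{\|p-q\|^\alpha}\qquad(p\ne q\text{ in the range set of }v).$$
All tests have norm at most one. Working down from the root, define on $E$
$$\begin{aligned}
e_v(y)&=M_{r_j}\Big(e_{v'}(y),\ \big(\ell(y-q)-4r_j\big)_{\ell\in\Lambda_v}\Big),\\
s_v(y)&=M_{r_j}\big(r_j,\ e_v(y)-3r_j\big),\\
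T_v(y)&=P_v(y)+K\,s_v(y)^{1+\alpha}.
\end{aligned}$$
The constant $K\ge2$ is fixed in Lemma 3. At the root the argument $e_{v'}$ is omitted, so $e\equiv-4r_0$ and $s\equiv r_0$ there.

The function $e_v$ records how badly $y$ fails the tests on the path to $v$, and $s_v$ takes the place of the distance to $q$. By Lemma 1, $e_v$ is $1$-Lipschitz, $e_v\ge e_{v'}$, and
$$0\le s_v-\max(r_j,\,e_v-3r_j)\le r_j,\qquad s_v=r_j\ \text{ whenever }e_v\le3r_j.\tag{4}$$

For $p$ in the range set of $v$, write $P_p(y)-P_q(y)=P_p(q)-g(q)+(G(p)-G(q))(y-q)$. The tests control the last term, so
$$|P_p(y)-P_q(y)|\le Cr_j^{1+\alpha}+C\,\mathbf 1_{\alpha>0}\,r_j^\alpha\max(e_v(y),0).\tag{5}$$

**The interpolant:** Give each node of level $j$ the width $r_j^{1+\alpha}$, and take the soft minimum over all nodes:
$$F(y)=-M\big((-T_v(y))_v\big)-Kr_J^{1+\alpha}.\tag{6}$$
This is a $C^\infty$ function on $E$.

### 4.4 Evaluation

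Call $v=(q,j)$ *live at $y$* if $e_v(y)<8r_j$. The root is always live, and so is the parent of a live node. Let $m(y)$ be the deepest level with a live node, and put $r(y)=r_{m(y)}$. Let $z(y)$ be the center of a live node at that level. Let $\mathcal A(y)$ be the set of live nodes of level at least $m(y)-2$.

**Lemma 2** (Few live nodes). *For every $y\in E$:*

*(i) The centers of live nodes of level $j$ are within $24r_j$ of each other. Hence $|\mathcal A(y)|\le3N$, and all centers in $\mathcal A(y)$ are within $104r(y)$ of $z(y)$.*

*(ii) If $x\in\mathbf Q$ and $\|y-x\|\le r_J$, then $e_v(y)\le-r_j$ at each node $v=(q,j)$ on the path from the root to $(x,J)$.*

*(iii) For $y'\in E$, put $\sigma=\max(2r(y),\|y-y'\|/2)$. Then $r(y')\le\sigma$ and $\|z(y)-z(y')\|\le28\sigma$.*

*Proof.* (i) We use induction on $j$. Let $(p,j)$ and $(q,j)$ be distinct and live. Their parents have centers within $48r_j$, so $\|p-q\|\le52r_j$. Both nodes therefore use the tests $\pm\ell_{pq}$, and
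$$\|p-q\|\le|\ell_{pq}(y-p)|+|\ell_{pq}(y-q)|\le24r_j.$$
For the last claim, a center of level $j$ in $\mathcal A(y)$ is within $24r_j+2r_j\le104r(y)$ of $z(y)$.

(ii) Here $\|y-q\|\le2r_j$. By induction, every argument in the definition of $e_v(y)$ is at most $-2r_j$. Apply Lemma 1(i).

(iii) Put $t=\|y-y'\|$. Let $l$ be the largest level with $l<m(y)$ and $r_l\ge t/4$, or let $l=0$ if there is none. In all cases $r_l\le\sigma$. Let $u$ be the node of level $l$ on the path to $(z(y),m(y))$. It is live at $y'$: either it is the root, or $e_u(y')<8r(y)+t\le8r_l$. Thus $r(y')\le r_l$. Applying (i) at $y'$ and level $l$ gives $\|z(y)-z(y')\|\le(2+24+2)r_l$. ∎

**Lemma 3** (Three levels suffice). *If $K$ is a large enough constant, then on a neighborhood of any $y\in E$, formula (6) is unchanged by keeping only the nodes of $\mathcal A(y)$.*

*Proof.* For each $v\notin\mathcal A(y)$, of level $j$, we find a node $u$ with
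$$T_v(y)>T_u(y)+r_j^{1+\alpha}.\tag{7}$$
These finitely many strict inequalities persist near $y$, and Lemma 1(ii) then applies. All functions below are evaluated at $y$.

*Suppose $v$ is not live.* Put $e=e_v\ge8r_j$. Let $i\ge1$ be least with $8r_i\le e$, so that $i\le j$. Let $u$ be the ancestor of $v$ at level $i-1$. By (4),
$$s_v\ge e-3r_i\ge5e/8.$$
If $i=1$, then $s_u=r_0\le e/4$. If $i\ge2$, then $r_i>e/16$, and (4) together with $e_u\le e$ gives
$$s_u\le\max(2r_i,\,e-6r_i)+2r_i=e-4r_i.$$
In both cases $s_v-s_u\ge e/16$. Therefore
$$s_v^{1+\alpha}-s_u^{1+\alpha}\ge s_v^\alpha(s_v-s_u)\ge e^{1+\alpha}/32.$$
Now sum (5) over the nodes of levels $i,\dots,j$ on the path to $v$. Their radii decrease geometrically from $r_i\le e$, and their $e$-values are at most $e$. This gives $|P_v-P_u|\le Ce^{1+\alpha}$. Hence $T_v-T_u\ge(K/32-C)e^{1+\alpha}$, which implies (7) for large $K$.

*Suppose $v$ is live and $j\le m(y)-3$.* Let $u$ be the ancestor of $(z(y),m(y))$ at level $j+1$. Then $e_u<8r(y)\le2r_{j+1}$, so (4) gives $s_u=r_j/2$, whereas $s_v\ge r_j$. By Lemma 2(i), the center of $v$ lies in the range set of the parent $u'$. Applying (5) at the live nodes $u'$ and $u$ gives $|P_v-P_u|\le Cr_j^{1+\alpha}$. Hence $T_v-T_u\ge(K/2-C)r_j^{1+\alpha}$, and (7) again follows. ∎

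Lemma 3 shows that the following procedure computes $F(y)$.

> **Procedure** `evaluate`$(y)$
> 1. Start with the root as the only live node.
> 2. Compute $e_v(y)$ for the children of the live nodes of the current level, and keep those that are live.
> 3. Repeat step 2 until no child is live or level $J$ is reached.
> 4. Return (6), computed over the live nodes of the last three nonempty levels.

The children examined at level $j$ have centers within $52r_j$ of each other, so there are at most $N$ of them. Each costs $O(N)$. The total time is $O(N^2J)=2^{O(d)}\log(2\Delta/h)$.

### 4.5 Smoothness

**Lemma 4** (Interpolation and derivatives). *For $x\in\mathbf Q$, we have $F=P_x$ on the ball of radius $r_J$ about $x$. For every $y\in E$ and $k\ge1$, with $r=r(y)$ and $z=z(y)$,*
$$\|\nabla^k(F-P_z)(y)\|\le C_k\,r^\alpha(d/r)^{k-1}.\tag{8}$$

*Proof.* Let $\|y-x\|\le r_J$. For $j\ge J-2$ we have $\mathbf Q_j=\mathbf Q$ and $24r_j<h$. By Lemma 2(i) and (ii), $\mathcal A(y)$ consists of the three nodes $(x,j)$ with $j\ge J-2$. By (4), their terms are $P_x(y)+Kr_j^{1+\alpha}$. Since $K\ge2$, Lemma 1(ii) deletes the two coarser terms, leaving $F(y)=P_x(y)$.

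Next we claim that, at every node of level $j$,
$$\sup_E\|\nabla^ke_v\|\le B_k(d/r_j)^{k-1},$$
with $B_1=1$ and $B_k$ depending only on $k$. The soft maximum defining $e_v$ has at most $4N$ arguments. All are affine except $e_{v'}$, whose scale is $2r_j$. By induction on the level, (3) applies with $w=r=r_j$, $a_1=1$ and $b_l=2^{1-l}B_l$. It returns the constant $2^{1-k}B_k+c_k$. Choosing $B_k=2c_k$ successively for $k\ge2$ closes the induction, whatever the depth of the tree. One more use of (3) gives a bound of the same form for $s_v$.

For $v\in\mathcal A(y)$ we have $r\le s_v(y)\le24r$. The center $q$ of $v$ satisfies $\|G(q)-G(z)\|\le Cr^\alpha$, by Lemma 2(i). Applying (3) to $\Phi(t)=t^{1+\alpha}/r^\alpha$ yields
$$\|\nabla^k(T_v-P_z)(y)\|\le C_kr^\alpha(d/r)^{k-1}.$$
By Lemmas 3 and 1(iii), near $y$ we have
$$F-P_z=-M\big((P_z-T_v)_{v\in\mathcal A(y)}\big)-Kr_J^{1+\alpha}.\tag{9}$$
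There are at most $3N$ arguments, with widths in $[w,16w]$ for $w=r^{1+\alpha}$. Lemma 1(iv) and (3) give (8). ∎

*Proof of Theorem 1(b) and (c), and of (2).* Take $\alpha=0$ and $\Delta=\Delta_{\mathcal X}$. Write $F[g]$ for the interpolant of $g$. Note that $r(y)>h/512$, and that $e_v$, $s_v$ and $\mathcal A(y)$ do not depend on $g$.

*Real outputs.* Let $I=[\min_q\hat Y_q,\max_q\hat Y_q]$ and $w=\hat\lambda h$. Let $\theta$ be the function equal to the identity on $I$ with $\theta'(t)=\chi(1-\operatorname{dist}(t,I)/w)$. It is smooth, satisfies $|\theta^{(l)}|\le C_lw^{1-l}$, and takes values within $w\le\Delta_{\mathcal Y}$ of $I$. Define
$$f_{n,h}=\theta\big(\hat\lambda\,F[\hat Y/\hat\lambda]\big).$$
Part (b) follows from (8) and (3). The function interpolates $\hat Y$ and is $C\hat\lambda$-Lipschitz, which gives (2).

*Vector outputs.* We linearize the interpolant at $g=0$. Define
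$$\omega_q(y)=\frac{\partial F[g](y)}{\partial g(q)}\bigg|_{g=0},\qquad f_{n,h}=\sum_q\omega_q\hat Y_q.$$
By Lemma 1(iii), the weights are smooth and nonnegative, and they sum to one. Since (7) is strict, only centers in $\mathcal A(y)$ receive weight. Lemma 2(ii) gives $r(q)=r_J$ and $z(q)=q$ for $q\in\mathbf Q$. So by Lemma 2(i) and (iii), these centers are within $C(h+\|y-q\|)$ of $q$. This proves (2).

For a $1$-Lipschitz $g$, we have $\sum_q\omega_qg(q)=\partial_tF[tg]\,|_{t=0}$. Fix $y_0$, put $r=r(y_0)$ and $z=z(y_0)$, and substitute $\tau=rt$. Formula (9) holds for $(y,\tau)$ near $(y_0,0)$, with arguments
$$\tau\,\frac{g(z)-g(q)}r-Ks_v(y),\qquad v=(q,j)\in\mathcal A(y_0).$$
The coefficient of $\tau$ is at most $104$ in absolute value. By (3), the joint derivative of order $k+1$ in $(y,\tau)$ is therefore at most $C_k(d/r)^k$. Since $\partial_t=r\partial_\tau$,
$$\Big\|\nabla^k\sum_q\omega_qg(q)\Big\|\le C_k\,d\,(d/h)^{k-1}.$$
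Taking $g(q)=\langle u,\hat Y_q\rangle/\hat\lambda$ for all unit vectors $u$ proves (b).

In both cases (c) follows from section 4.4. The weights come from the explicit formula $\partial_iM\propto\varphi'(R(u_i-M)/w_i)/w_i$. ∎

## 5 Whitney extension

*Proof of the upper bound in Theorem 3.* First let $F$ be the interpolant on a finite set $\mathbf Q\subset\mathcal X$. Take $y\ne y'$ and put $t=\|y-y'\|$.

Suppose some point of the segment $[y,y']$ has $r(\cdot)\le t$. Lemma 2(iii), applied from that point, gives $r(y),r(y')\le2t$ and $\|z(y)-z(y')\|\le112t$. By (1) and the case $k=1$ of (8), $\|\nabla F(y)-\nabla F(y')\|\le Ct^\alpha$.

Otherwise, Lemma 2(iii) shows that $r(\cdot)$ stays within a factor $2$ of $r=r(y)$ along the segment, and that $\|z(y)-z(y')\|\le56r$. The cases $k=1$ and $k=2$ of (8) give
$$\|\nabla F(y)-\nabla F(y')\|\le Cr^\alpha\min(1,dt/r)\le C(dt)^\alpha.$$

So, with $A=Cd^\alpha$ independent of $\mathbf Q$, the pair $(F,\Gamma)=(F,\nabla F)$ satisfies
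$$\|\Gamma(y)-\Gamma(y')\|\le At^\alpha,\qquad|F(y')-F(y)-\Gamma(y)(y'-y)|\le At^{1+\alpha}.\tag{10}$$

Now let $\mathbf Q$ range over the finite subsets of $\mathcal X$ that contain a fixed point. By (10), $F(y)$ and $\Gamma(y)$ stay bounded for each $y$. Take their limits along an ultrafilter refining inclusion, using the weak\* topology for $\Gamma$. The limits satisfy (10) and equal $(g,G)$ on $\mathcal X$. The second inequality in (10) shows that the limit of $\Gamma$ is the Fréchet derivative of the limit of $F$. ∎

## 6 Lower bounds

By comparing volumes, a subset of an $m$-dimensional normed space has Assouad dimension at most $m\log_25\le3m$. For $d\ge3$ we take $m=\lfloor d/3\rfloor\ge d/6$.

*Proof of Theorem 2.* Let $\delta=4h/m$ and $\mathcal X=\delta\{0,\dots,k\}^m\subset\ell_1^m$. Let $f(x)$ be $\lambda\delta$ times the number of odd coordinates of $x/\delta$. This function is $\lambda$-Lipschitz.

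Let $\nu_0$ and $\nu_1$ be the laws of $\delta B$, where $B$ is binomial$(k,1/2)$ conditioned to be even and odd respectively. Put $\mu=\frac12(\nu_0^{\otimes m}+\nu_1^{\otimes m})$.

Integration against $\nu_1-\nu_0$ is, up to sign, $2^{1-k}$ times a $k$th finite difference of step $\delta$. Replacing $\nu_0$ by $\nu_1$ one coordinate at a time gives
$$\Big|\int f_n\,d(\nu_1^{\otimes m}-\nu_0^{\otimes m})\Big|\le m\,2^{1-k}\delta^k\sup\|\nabla^kf_n\|.$$
The same integral of $f$ equals $4\lambda h$. Hence
$$4\lambda h\le2\|f_n-f\|+4h\,(\delta/2)^{k-1}\sup\|\nabla^kf_n\|.$$
Take expectations, and use $\mathbb E\|f_n-f\|\le\lambda h$ and $\delta/2\le12h/d$. ∎

*Sharpness in Theorem 3.* Suppose $\nabla F$ is $\alpha$-Hölder with constant $A$. Then the average of $F(y+u)$ and $F(y-u)$ is within $A\|u\|^{1+\alpha}$ of $F(y)$. Let $\xi$ be a vector of $m$ independent random signs in $\ell_1^m$. Revealing one sign at a time gives
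$$|\mathbb EF(y+b\xi/m)-F(y)|\le Ab^{1+\alpha}m^{-\alpha}.\tag{11}$$
Take $\mathcal X=\{0\}\cup\{\pm1/m\}^m$, $g=\|\cdot\|_1$ and $G=0$. Then (1) holds, and (11) forces $A\ge m^\alpha$ for every extension. ∎

**Kernels of bounded support:** Inequality (11) also proves the claim made in the introduction. Let $\mathcal X$ lie on the first axis of $\ell_1^{D+1}$. Suppose $F$ equals a constant $c$ at distance $h$ or more from $\mathcal X$, as the regressor of [1] does. Applying (11) to the other $D$ coordinates gives $\operatorname{Lip}(\nabla F)\ge D\,|F(x)-c|/h^2$ for every $x\in\mathcal X$.

The last proof uses a theorem of Hájek [17]: *if a real function on $c_0$ has a uniformly continuous Fréchet derivative, then that derivative maps the unit ball to a relatively compact subset of $\ell_1$.*

*Proof of Theorem 4.* If the dimension is finite, then all the copies have uniformly bounded dimension. Apply Lemma 4 with $\alpha=0$ to an $(h/C)$-net. If this net is a single point, take $F$ constant.

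Now let the metric $\rho$ have infinite dimension, and suppose that $A$ exists. For every $p$, some ball cannot be covered by $p$ balls of half its radius. After rescaling, which does not affect the property, there is therefore a set $S=\{x_0,\dots,x_p\}$ with all distances in $[1,4]$.

Define the pseudometric $\rho'(x,y)=\min\{\rho(x,y),\ \rho(x,S)+\rho(y,S)\}$ and the map
$$\Psi(x)=\Big(\rho'(x,\cdot)-\rho'(x_0,\cdot),\ \big(\max(\tfrac12-\rho(x,x_i),0)\big)_{i=1}^p\Big).$$
With the sup norm on all coordinates, $\Psi$ is $1$-Lipschitz and $\|\Psi(x)-\Psi(y)\|\ge\rho'(x,y)$.

Suppose $\rho'(x,y)<\rho(x,y)/20$. Then $\rho(x,y)<5$ and $\rho(x,S)+\rho(y,S)<1/4$, and the points of $S$ nearest to $x$ and $y$ are distinct. One of them is an $x_i$ with $i\ge1$. The corresponding coordinates of $\Psi(x)$ and $\Psi(y)$ differ by at least $1/4\ge\rho(x,y)/20$. So $\Psi$ has distortion at most $20$.

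We have $\Psi(x_0)=0$ and $\Psi(x_i)=(0,u_i/2)$, where $u_i$ is the $i$th unit vector of $\ell_\infty^p$. Apply the property with $f=\|\cdot\|$ and $h=1/8$, and restrict to $\ell_\infty^p$. We obtain a function $F_p$ with $|F_p(0)|\le1/8$, $\|\nabla F_p\|\le A$, $\operatorname{Lip}(\nabla F_p)\le8A$, and
$$F_p(u_i/2)-F_p(0)\ge1/4\qquad(1\le i\le p).$$
Compose $F_p$ with the coordinate projection from $c_0$, and take an ultrafilter limit in $p$ as in section 5. The limit $F$ has a Lipschitz derivative on $c_0$, and $F(u_i/2)-F(0)\ge1/4$ for all $i$.

The mean value theorem now gives points $y_i$ in the unit ball with $\nabla F(y_i)(u_i)\ge1/2$. Coordinates tend to zero uniformly on a relatively compact subset of $\ell_1$, so this contradicts Hájek's theorem. ∎
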